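\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\B}{{\mathcal B}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\A}{{\mathcal A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title*{Primal-Dual Convex Optimization With Non-Smooth Inequality Constraints and the Widths of the Solution Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal-Dual Optimization and Widths of the Solution Set}
\institute{}
\maketitle

\abstract{
We study how many first-order oracle calls are needed to solve a convex problem with non-smooth inequality constraints and to find Lagrange multipliers that certify the solution. The answer is governed by the Kolmogorov widths $w_k$ of the set of $\e$-solutions. For problems with Lipschitz constant $M$, we construct a deterministic method that stops with duality gap $\e$ after $\min_k (k+1)(1+M^2w_k^2/\e^2)$ calls, up to logarithmic factors. It needs no parameter except $\e$. Up to these factors, the bound contains the classical rates for convex, strongly convex and low-dimensional problems, and it gives new rates when growth fails along an unknown subspace. It is optimal up to logarithms for every sequence of widths, even among randomized methods that seek only a primal solution. For strongly convex problems in an arbitrary proximal setup, we recover the multipliers with no logarithmic loss. In contrast, on sharp problems with a large solution set, a primal solution takes $O(\ln(1/\e))$ calls, while deterministic methods need order $1/\e^2$ calls to add a dual one.
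}

\section{Introduction}
\label{S:Intro}

This paper is about black-box convex problems with non-smooth inequality constraints, in which one wants an approximate solution together with approximate Lagrange multipliers. Such a pair gives the prices of the constraints. It also gives a stopping rule that does not rest on unverifiable assumptions about the problem.

The classical theory \cite{NY} has two regimes. For $M$-Lipschitz functions on a set of diameter $D$, the switching subgradient scheme \cite{Polyak} and level methods \cite{LNN,BN,Lan} need $O(M^2D^2/\e^2)$ oracle calls. In dimension $n$, the center of gravity method needs $O(n\ln(MD/\e))$ calls. A recent method \cite{AllDim} covers all dimensions at once. In both regimes, dual solutions can be extracted from accuracy certificates \cite{NOR,GGD}; see \cite{CJOS} for a different reduction from dual to primal problems. Faster primal rates hold under strong convexity, uniform convexity or sharpness, and are usually obtained by restarts \cite{JN,RdA}. Bundle-level methods that adapt to an unknown growth modulus were developed in \cite{JTZ,LZ}. These faster rates depend on a scalar growth condition, which the worst direction determines.

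It is less clear what the faster rates give on the dual side. The dual guarantees in \cite{JN,GL} use a known modulus of strong or uniform convexity. Juditsky and Nesterov \cite{JN} ask whether a method can adapt to unknown convexity parameters when it has to stop at a prescribed accuracy. Our starting point is the work of Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov \cite{BDGST}, which develops adaptive stopping rules, restarts and dual recovery for switching Mirror Descent. Theorem~4 there states that the multipliers of the last restart form an approximate dual solution. The indicated argument needs a bound on the prox-function over the whole feasible set, while in a restart this bound holds only on a small ball. So the argument controls the Lagrangian only on that ball, and it is natural to ask what dual recovery really costs.

To be precise, the problem is
\begin{equation}
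\label{eq:Pr}
f_*=\min\Big\{f(x):\ x\in X,\ \ g(x):=\max_{i=1,\dots,m}g_i(x)\le 0\Big\},
\end{equation}
where $X\subset\R^n$ is a known convex compact set of diameter at most $D$, and $f$, $g_i$ are convex. We assume that the problem is feasible and fix a solution $x_*$. Slater's condition is not needed. As in \cite{BDGST}, one oracle call at $x\in X$ returns $f(x)$, $g(x)$, an index $i(x)$ with $g_{i(x)}(x)=g(x)$, and subgradients $\nabla f(x)$, $\nabla g_{i(x)}(x)$. Their dual norms are at most $M$. The dual function and the set of \emph{$\e$-solutions} are
$$
\varphi(\lambda)=\min_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\Big\},\qquad
S_\e=\{x\in X: f(x)-f_*\le\e,\ g(x)\le\e\}.
$$
A pair $(\bar x,\lambda)\in X\times\R^m_+$ is a \emph{primal-dual $\e$-solution} if
\begin{equation}
\label{eq:PD}
f(\bar x)-\varphi(\lambda)\le\e,\qquad g(\bar x)\le\e .
\end{equation}
Since $\varphi(\lambda)\le f_*$, this implies $\bar x\in S_\e$.

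The Kolmogorov width $w_k(S)$ of a compact set $S$ is the least $r$ such that $S$ lies within Euclidean distance $r$ of an affine subspace of dimension at most $k$. We show that the complexity of \eqref{eq:PD} is described by
\begin{equation}
\label{eq:W}
\W_\e=\min_{k\ge0}\ (k+1)\Big(1+\frac{M^2w_k(S_\e)^2}{\e^2}\Big).
\end{equation}
Our main result, Theorem~\ref{Th:Main}, is a method that knows nothing about $M$ or $S_\e$ and returns a primal-dual $\e$-solution after $O(\W_\e\ln^5(e+MD/\e))$ calls. Up to logarithms, $k=0$ gives the rates for convex and strongly convex problems, and $k=n$ gives the cutting-plane rate. To our knowledge, the intermediate bounds are new even for primal solutions of unconstrained problems. Theorem~\ref{Th:Lower} shows that \eqref{eq:W}, including its product form, is optimal up to logarithms for every sequence of widths. Theorem~\ref{Th:SC} obtains the order of complexity claimed in \cite[Theorem~4]{BDGST} by a different method. Theorem~\ref{Th:Sharp} shows that sharpness alone does not help dual recovery.

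Several tools come from earlier work. Projecting a fixed center onto a shrinking level set is the step of \cite{BN,Lan}, and our update of the level follows \cite{LNN,Nesterov}. Cutting planes in one group of variables were combined with a first-order method in the other group in \cite{GAG}, where the splitting is given in advance. The volume of a projection onto a changing subspace was used as a potential in \cite{LPV}, and determinant potentials are standard in bandit problems \cite{APS}. The new algorithmic step is to let the slow iterations of a level method discover the splitting.

The paper has three parts. Section~\ref{S:Basics} collects facts about bundles, widths and volumes. Section~\ref{S:Methods} presents the methods, first for strongly convex problems and then for general ones. Section~\ref{S:Lower} contains the lower bounds.

\textbf{Notation:} $C$ and $c$ are positive absolute constants that may change from line to line, and $\Lambda=\ln(e+MD/\e)$. The norm is Euclidean everywhere except in Subsection~\ref{S:SC}. We write $\pi_V$ for the orthogonal projection onto a subspace $V$, and $a_+=\max\{a,0\}$.

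\section{Bundle and Width Basics}
\label{S:Basics}

A \emph{bundle} $\B$ is a finite non-empty set of points at which the oracle has been called. It defines the models
$$
\hat f(x)=\max_{y\in\B}\{f(y)+\la\nabla f(y),x-y\ra\},\qquad
\hat g(x)=\max_{y\in\B}\{g(y)+\la\nabla g_{i(y)}(y),x-y\ra\}.
$$
For a \emph{level} $t\in\R$, put $F_t=\max\{f-t,g\}$ and $\hat F_t=\max\{\hat f-t,\hat g\}$. Thus $S_\delta=\{x\in X:F_{f_*}(x)\le\delta\}$. The model $\hat F_t$ is an $M$-Lipschitz minorant of $F_t$ that is exact on $\B$. In particular,
\begin{equation}
\label{eq:Depth}
M\|x-y\|\ge F_t(y)-\hat F_t(x),\qquad y\in\B,\ x\in X .
\end{equation}
The following lemma is the usual passage from a certificate to multipliers. We include the short proof.

\begin{lemma}
\label{Lm:Mult}
If $\min_X\hat F_t>0$, then one can find from the bundle, with no further oracle calls, a vector $\lambda\ge0$ with $\varphi(\lambda)>t$.
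\end{lemma}
\begin{proof}
\smartqed
By the minimax theorem, some convex combination of the affine pieces of $\hat F_t$ is positive on $X$. Let $p_y$ and $q_y$ be the weights of the objective piece and the constraint piece at $y\in\B$, and let $p=\sum_yp_y$. By convexity,
$$
p\,(f(x)-t)+\sum_{y\in\B}q_y\,g_{i(y)}(x)>0,\qquad x\in X .
$$
Taking $x=x_*$ shows that $p>0$. It remains to put $\lambda_i=p^{-1}\sum_{y:\,i(y)=i}q_y$.
\qed
\end{proof}

For $\delta\ge\e$, convexity gives $x_*+\frac{\e}{\delta}(S_\delta-x_*)\subset S_\e$. Hence
\begin{equation}
\label{eq:Scale}
w_k(S_\delta)\le\frac{\delta}{\e}\,w_k(S_\e),\qquad \delta\ge\e .
\end{equation}
The next lemma limits the number of long independent directions in a set of small width.

\begin{lemma}
\label{Lm:Det}
Let $h>0$, and let $z_1,\dots,z_J$ be vectors of norm at most $D$ that lie within distance $h/2$ of a linear subspace of dimension $k$. Assume that each $z_j$ is at distance at least $h$ from the span of $z_1,\dots,z_{j-1}$. Then $J\le15k\ln(e+D/h)$.
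\end{lemma}
\begin{proof}
\smartqed
We may assume $J\ge1$, so that $a=D^2/h^2\ge1$. Let $Z$ be the matrix with columns $z_j/h$. Gram--Schmidt orthogonalization gives $\det Z^TZ\ge1$. Applying $1+\sigma\ge2\sqrt\sigma$ to the eigenvalues of $Z^TZ$, we get
$$
\det(I+ZZ^T)=\det(I+Z^TZ)\ge2^J .
$$
Take an orthonormal basis whose first $k$ vectors span the given subspace. The first $k$ diagonal entries of $ZZ^T$ sum to at most $Ja$, and the others sum to at most $J/4$. By Hadamard's inequality,
$$
2^J\le(1+Ja/k)^k\,e^{J/4},
$$
where the first factor is absent if $k=0$. So $k\ge1$, and $u=J/k$ satisfies
$$
(\ln2-1/4)\,u\le\ln(1+u)+\ln a\le1+u/5+\ln a .
$$
Whence $u\le5(1+\ln a)\le15\ln(e+D/h)$.
\qed
\end{proof}

Let $V$ be a subspace such that $\pi_VX$ has positive volume in $V$. For a non-empty convex compact set $P\subset X$, define
$$
\Phi_V(P)=\frac{\vol(\pi_VP)}{\vol(\pi_VX)},
$$
with the convention that a point has zero-dimensional volume $1$.

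\begin{lemma}
\label{Lm:Vol}
\begin{enumerate}
\item Let $\dim V\ge1$, $\Phi_V(P)>0$ and $P'\subset P$. If $\pi_VP'$ does not contain the centroid of $\pi_VP$, then $\Phi_V(P')\le(1-1/e)\,\Phi_V(P)$.
\item If $V\subset V'$ and $\dim V'=\dim V+1=j$, then $\Phi_{V'}(P)\le j\,\Phi_V(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\smartqed
Gr\"unbaum's theorem \cite{Grunbaum} says that a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Together with separation, this gives the first claim.

For the second claim, let $h$ be the largest length of a fiber of $\pi_{V'}X$ over a point of $V$. Then $\vol(\pi_{V'}P)\le h\vol(\pi_VP)$. The fiber length is a non-negative concave function on $\pi_VX$, so the region under its graph contains a cone of height $h$ over $\pi_VX$. Hence $\vol(\pi_{V'}X)\ge h\vol(\pi_VX)/j$. Dividing the two inequalities finishes the proof.
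\qed
\end{proof}

\section{Primal-Dual Methods for Constrained Problems}
\label{S:Methods}

A certificate must exclude all of $X$, and not only a neighborhood of the solution. Both methods of this section rely on the fact that a call far outside $S_\e$ gives a proportionally deep cut. We first use it in the simplest situation.

\subsection{Strongly Convex Problems, Arbitrary Proximal Setup}
\label{S:SC}

In this subsection, $\|\cdot\|$ is an arbitrary norm. Let $d$ be a continuous function on its unit ball that is $1$-strongly convex and satisfies $0\le d\le\Omega/2$. These conditions force $\Omega\ge1$. We assume that
\begin{equation}
\label{eq:QG}
F_{f_*}(x)\ge\frac\mu2\|x-x_*\|^2,\qquad x\in X .
\end{equation}
This holds if $f$ and $g$ are $\mu$-strongly convex, because then $F_{f_*}$ is $\mu$-strongly convex and attains its minimum $0$ at $x_*$. The individual functions $g_i$ need only be convex.

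In Algorithm~\ref{Alg:SC}, $\hat x$ is a bundle point with the least value of $f$ among those with $g\le\e$. We put $t=f(\hat x)-\e$ and $P=\{x\in X:\hat F_t(x)\le0\}$. These objects are updated after each call, and $P$ can only shrink.

\begin{algorithm}[h!]
\caption{Dual Recovery (Strongly Convex Problem)}
\label{Alg:SC}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e>0$; $\mu$ s.t. \eqref{eq:QG} holds; a point $\bar x\in S_\e$.
\STATE Call the oracle at $\bar x$. Set $r=\sqrt{2\e/\mu}$ and $j=0$.
\WHILE{$P\ne\emptyset$}
\STATE Set $R_j=2^{j+2}r$ and $P_j=\{x\in P:\|x-\bar x\|\le R_j\}$.
\IF{$P_j=\emptyset$}
\STATE Set $j=j+1$.
\ELSE
\STATE Call the oracle at $\arg\min_{x\in P_j}d\big((x-\bar x)/R_j\big)$.
\ENDIF
\ENDWHILE
\ENSURE $\hat x$ and the vector $\lambda$ given by Lemma~\ref{Lm:Mult} at level $t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{Th:SC}
Assume that \eqref{eq:QG} holds and $\e\le M^2/\mu$. Then Algorithm~\ref{Alg:SC} returns a primal-dual $\e$-solution after at most $46\,\Omega M^2/(\mu\e)$ oracle calls.
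\end{theorem}
\begin{proof}
\smartqed
At termination, $\varphi(\lambda)>f(\hat x)-\e$ and $g(\hat x)\le\e$, which is \eqref{eq:PD}. It remains to count the calls. Put $Q=M^2/(\mu\e)\ge1$, and note that $\|\bar x-x_*\|\le r$ by \eqref{eq:QG}.

Let $x$ be a point called in phase $j$, and let $t$ be the level after this call. Either $g(x)>\e$ or $f(x)\ge f(\hat x)$, so $F_t(x)\ge\e$. Also $t\le f(\bar x)-\e\le f_*$, so $F_t(x)\ge F_{f_*}(x)$. If $j\ge1$, then $P_{j-1}$ is already empty. Hence $\|x-x_*\|\ge R_j/2-r\ge2^jr$, and \eqref{eq:QG} gives $F_{f_*}(x)\ge4^j\e$. Thus $F_t(x)\ge4^j\e$ in every phase.

By \eqref{eq:Depth}, the next point of the phase is at distance at least $4^j\e/M$ from $x$. It belongs to the convex set over which $x$ was the minimizer. So the value of $d$ increases by at least $16^j\e^2/(2M^2R_j^2)$, and phase $j$ contains at most
$$
1+\frac{\Omega M^2R_j^2}{16^j\e^2}=1+32\,\Omega Q\,4^{-j}
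$$
calls. Finally, \eqref{eq:QG} and $F_{f_*}(x)\le M\|x-x_*\|$ imply $\|x-x_*\|\le2M/\mu$ on $X$. So calls occur only in phases with $2^j\le\sqrt{2Q}$, and there are at most $2Q$ such phases. The total is at most $1+2Q+43\,\Omega Q\le46\,\Omega Q$.
\qed
\end{proof}

For strongly convex $f$ and $g$, the restarted Mirror Descent of \cite[Theorem~3]{BDGST} finds the input point $\bar x$ in $O(\Omega M^2/(\mu\e))$ calls. Hence the whole primal-dual problem is solved with this complexity.

\subsection{General Convex Problems, Gap Reduction}
\label{S:Stage}

We return to the Euclidean norm and drop all growth assumptions. Suppose that we have a level $t\le f_*$ and a bundle point $\bar x$ with $\Delta=F_t(\bar x)>0$. We want one of two outcomes:
\begin{equation}
\label{eq:Outcomes}
\text{(primal) a point $x$ with } F_t(x)\le\tfrac78\Delta,\qquad
\text{(dual) a bundle with }\min_X\hat F_t>\tfrac58\Delta .
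\end{equation}
In this subsection, we place the origin at $\bar x$ and write $P=\{x\in X:\hat F_t(x)\le\frac34\Delta\}$ for the current bundle.

Algorithm~\ref{Alg:Stage} maintains a subspace $V$ of directions along which the sublevel set has turned out to be long. It takes the centroid $v$ of $\pi_VP$ and runs a level method in the fiber $v+V^\perp$. If the sublevel set is thin in the directions of the fiber, the iterates move away from $v$ geometrically, and the fiber is soon exhausted. A step that fails to do so reveals a new long direction, which is added to $V$.

\begin{algorithm}[h!]
\caption{Gap Reduction With Subspace Discovery}
\label{Alg:Stage}
\begin{algorithmic}[1]
\REQUIRE bundle $\B$; level $t\le f_*$; point $\bar x\in\B$ with $\Delta=F_t(\bar x)>0$; integer $N\ge1$.
\STATE Set $V=\{0\}$.
\WHILE{$\min_X\hat F_t\le\frac58\Delta$}
\STATE Let $v$ be the centroid of $\pi_VP$, and let $x$ be the point of $P\cap(v+V^\perp)$ nearest to $v$.
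\LOOP
\STATE Call the oracle at $x$ and add $x$ to $\B$.
\STATE If $F_t(x)\le\frac78\Delta$, stop with the primal outcome $x$.
\STATE If $P\cap(v+V^\perp)=\emptyset$, leave the loop (``exhausted fiber'').
\STATE Let $x_+$ be the point of $P\cap(v+V^\perp)$ nearest to $v$.
\STATE If $\|x_+-v\|^2<(1+1/N)\|x-v\|^2$, set $V=V+\R x$ and leave the loop (``slow step'').
\STATE Set $x=x_+$.
\ENDLOOP
\ENDWHILE
\STATE Stop with the dual outcome.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{Lm:Stage}
Assume that $\e/2<\Delta\le MD$. Let $k$ attain the minimum in \eqref{eq:W}, and let $\sqrt N\ge64Mw_k(S_\e)/\e$. Then Algorithm~\ref{Alg:Stage} reaches one of the outcomes \eqref{eq:Outcomes} after at most $C(k+1)N\Lambda^3$ oracle calls.
\end{lemma}
\begin{proof}
\smartqed
We call one execution of the inner loop a \emph{run}. We bound in turn the length of a run, the number of slow steps, and the number of exhausted fibers.

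1. Consider a step in which $x_+$ is computed. Then $F_t(x)>\frac78\Delta$ and $\hat F_t(x_+)\le\frac34\Delta$. So \eqref{eq:Depth} gives
\begin{equation}
\label{eq:Move}
\|x_+-x\|\ge\frac{F_t(x)}{7M}\ge\frac{\Delta}{8M}.
\end{equation}
The point $x$ is the projection of $v$ onto a convex set that contains $x_+$. Therefore
\begin{equation}
\label{eq:Pyth}
\|x_+-v\|^2\ge\|x-v\|^2+\|x_+-x\|^2 .
\end{equation}
Thus the second point of a run is at distance at least $\Delta/(8M)$ from $v$. Each further point multiplies the squared distance by at least $1+1/N$. The distance never exceeds $D$, because $x-v$ is the component of $x$ in $V^\perp$ and $0\in X$. Hence a run contains at most $2+4N\ln(8MD/\Delta)\le CN\Lambda$ calls.

2. At a slow step, \eqref{eq:Pyth} and \eqref{eq:Move} give
$$
\dist(x,V)=\|x-v\|>\sqrt N\,\|x_+-x\|\ge\frac{\sqrt N\,F_t(x)}{7M}.
$$
In particular, the dimension of $V$ increases by one. Put $\gamma=\min\{1,\Delta/F_t(x)\}$ and $z=\gamma x$. By convexity, $z\in X$ and
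$$
F_t(z)\le(1-\gamma)\Delta+\gamma F_t(x)\le2\Delta .
$$
As $t\le f_*$, both $z$ and the origin belong to $S_{2\Delta}$. Since $\gamma F_t(x)\ge\frac78\Delta$, we also have
$$
\dist(z,V)\ge h:=\frac{\sqrt N\,\Delta}{8M}.
$$
Let $z_1,z_2,\dots$ be the points obtained in this way at successive slow steps. At any time, $V$ is the span of those found so far. Take an affine subspace that realizes $w_k(S_{2\Delta})$ and translate it to the origin. Since $0\in S_{2\Delta}$, the distance of each $z_j$ from the translated subspace is at most
$$
2w_k(S_{2\Delta})\le\frac{4\Delta}{\e}\,w_k(S_\e)\le\frac h2,
$$
where we used \eqref{eq:Scale} and the assumption on $N$. By Lemma~\ref{Lm:Det}, the number $J$ of slow steps is at most $Ck\Lambda$.

3. The subspace $V$ is spanned by points of $X$, and $0\in X$. So $\pi_VX$ has positive volume in $V$. At the start of a run, there is $y\in X$ with $\hat F_t(y)\le\frac58\Delta$. Put $\theta=\Delta/(8MD)<1$. Since $\hat F_t$ is $M$-Lipschitz, $P$ contains $y+\theta(X-y)$, and so
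$$
\Phi_V(P)\ge\theta^{\dim V}.
$$
In particular, the centroid is well defined and its fiber is not empty.

Suppose that $j$ slow steps and $q$ exhausted fibers precede this run. None of these fibers was exhausted with $V=\{0\}$, since then $P$ would be empty and the algorithm would have stopped. After a fiber is exhausted, the old centroid does not belong to $\pi_VP$. Initially $\Phi_V(P)=1$, and $P$ only shrinks. So Lemma~\ref{Lm:Vol} gives
$$
\theta^j\le\Phi_V(P)\le(1-1/e)^q\,j!\,.
$$
Hence $q=0$ if $j=0$, and $q\le3j\ln(j/\theta)$ otherwise. We have $k+1\le\W_\e\le1+M^2D^2/\e^2$, so $\ln(j/\theta)\le C\Lambda$ for $1\le j\le J$. The number of runs is therefore at most $1+J+CJ\Lambda\le C(k+1)\Lambda^2$. Multiplying by the length of a run completes the proof.
\qed
\end{proof}

\subsection{General Convex Problems, Adaptive Method}

It remains to choose the level and the parameter $N$. For the level, we use the lower bound given by the bundle,
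$$
\hat t(\B)=\min\{\hat f(x):x\in X,\ \hat g(x)\le0\}\le f_* .
$$
It does not decrease when the bundle grows. For $N$, we try all powers of two concurrently.

\begin{algorithm}[h!]
\caption{Adaptive Primal-Dual Method (General Convex Problem)}
\label{Alg:Main}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e>0$.
\STATE Call the oracle at any $\bar x\in X$. Set $\B=\{\bar x\}$ and $t=\hat t(\B)$.
\WHILE{$F_t(\bar x)>\e/2$}
\STATE Start independent copies of Algorithm~\ref{Alg:Stage} from $(\B,t,\bar x)$ with $N=1,2,4,\dots$
\STATE In round $r=1,2,\dots$, let every copy with $N\le r$ make one oracle call, until some copy stops.
\STATE Add all called points to $\B$.
\IF{the outcome is a primal point $x$}
\STATE Set $\bar x=x$.
\ELSE
\STATE Set $t=\hat t(\B)$.
\ENDIF
\ENDWHILE
\ENSURE $\bar x$ and the vector $\lambda$ given by Lemma~\ref{Lm:Mult} at level $t-\e/2$.
\end{algorithmic}
\end{algorithm}

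\begin{theorem}
\label{Th:Main}
For every problem \eqref{eq:Pr} and every $\e>0$, Algorithm~\ref{Alg:Main} returns a primal-dual $\e$-solution after at most
$$
C\,\min_{k\ge0}\,(k+1)\Big(1+\frac{M^2w_k(S_\e)^2}{\e^2}\Big)\,\ln^5\Big(e+\frac{MD}{\e}\Big)
$$
oracle calls.
\end{theorem}
\begin{proof}
\smartqed
We always have $t\le\hat t(\B)$. So $\min_X\hat F_{t-\e/2}>0$, and Lemma~\ref{Lm:Mult} gives $\varphi(\lambda)>t-\e/2$. At termination, $f(\bar x)\le t+\e/2$ and $g(\bar x)\le\e/2$. This proves \eqref{eq:PD}.

We call one iteration of the while-loop a \emph{stage}. Initially, $t\ge f(\bar x)-MD\ge f_*-2MD$ and $g(\bar x)\le MD$. Hence $\Delta=F_t(\bar x)\le MD$. Afterwards, $t$ does not decrease and $\Delta$ does not increase. So Lemma~\ref{Lm:Stage} applies in every stage.

Let $N$ be the least power of two, $N\ge1$, that satisfies the assumption of that lemma. Then $(k+1)N\le C\W_\e$, and the corresponding copy stops by round $r=C\W_\e\Lambda^3$ at the latest. The first $r$ rounds use at most $r(1+\log_2r)$ calls. Since $\ln\W_\e\le C\Lambda$, a stage costs at most $C\W_\e\Lambda^4$ calls.

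It remains to show that there are at most $C\Lambda$ stages. A primal outcome multiplies $\Delta$ by at most $7/8$, so there are at most $C\Lambda$ of them. Let $t_j$ and $\Delta_j$ be the values of $t$ and $\Delta$ in the $j$-th stage with the dual outcome. Let $t_{j+1}$ be the new level, and put $h_j=t_{j+1}-t_j$. For the bundle at the end of this stage, the function
$$
\psi_j(s)=\min_{x\in X}\hat F_s(x)
$$
is convex, non-increasing and $1$-Lipschitz. It satisfies $\psi_j(t_j)>\frac58\Delta_j$ and $\psi_j(t_{j+1})\le0$. Hence $h_j>\frac58\Delta_j$.

For $j\ge2$, we also have $\psi_j(t_{j-1})\le\min_XF_{t_{j-1}}\le\Delta_{j-1}$. By convexity,
$$
\tfrac58\Delta_j\le\psi_j(t_j)\le\frac{h_j}{h_{j-1}+h_j}\,\Delta_{j-1}\le\frac12\sqrt{\frac{h_j}{h_{j-1}}}\;\Delta_{j-1}.
$$
Thus $\Delta_j/\sqrt{h_j}$ is multiplied by at most $4/5$ each time $j$ increases. It starts below $\sqrt{2MD}$. It stays above $\e/(2\sqrt{2MD})$, because $\Delta_j>\e/2$ and $h_j\le2MD$. So there are at most $C\Lambda$ dual outcomes.
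\qed
\end{proof}

\begin{corollary}
\label{Col:Growth}
Assume that there are an affine subspace $L$ of dimension $k$ and numbers $\mu>0$, $\rho\ge1$ such that $F_{f_*}(x)\ge\mu\dist(x,L)^\rho$ on $X$. Then Algorithm~\ref{Alg:Main}, which does not know $L$, $k$, $\mu$, $\rho$ or $M$, makes at most
$$
C(k+1)\Big(1+\frac{M^2}{\mu^{2/\rho}\,\e^{2-2/\rho}}\Big)\Lambda^5
$$
oracle calls.
\end{corollary}
\begin{proof}
\smartqed
The assumption gives $w_k(S_\e)\le(\e/\mu)^{1/\rho}$.
\qed
\end{proof}

The case $k=0$, $\rho\ge2$ covers uniformly convex $f$ and $g$. For an exact oracle and the Euclidean norm, it answers the question of \cite{JN} positively, up to logarithmic factors. For $\rho=1$, the number of calls is polylogarithmic in $1/\e$ and linear in $k+1$, whatever the ambient dimension.

\begin{example}
Let $f(x)=f_0(x)+\frac12\la Hx,x\ra$, where $f_0$ is convex and $H$ is positive semidefinite with at most $k$ eigenvalues below $\mu$. Only the sum is available through the oracle. Assume that the problem has an exact multiplier vector $\lambda_*$. For $x\in S_\e$,
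$$
\tfrac12\la H(x-x_*),x-x_*\ra\le f(x)+\sum_i\lambda_{*,i}\,g_i(x)-f_*\le(1+\|\lambda_*\|_1)\,\e .
$$
Hence $\W_\e\le(k+1)\big(1+2(1+\|\lambda_*\|_1)M^2/(\mu\e)\big)$. So the $1/\e$ rate survives, with a certificate, even if $H$ is singular and $f$ is not strongly convex.
\end{example}

\section{Lower Bounds for Constrained Problems}
\label{S:Lower}

In this section, a method calls the oracle at points of $X$ and may use any rule to choose them. As usual, the lower bounds are for the worst admissible choice of subgradients.

\subsection{Prescribed Widths, Randomized Methods}

For a quadratic function, $k$ small eigenvalues add only $k$ iterations to the conjugate gradient method. One could therefore expect a sum in place of the product in \eqref{eq:W}. We show that the product is necessary.

We start from the classical maximum of hidden linear functions \cite{NY}, with offsets as in \cite{GN} and random directions as in \cite{WS}. We then add two pieces that squeeze the sublevel set without revealing the hidden directions.

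\begin{theorem}
\label{Th:Lower}
Let $a_0\ge a_1\ge\dots\ge5\e/M$, and assume that
$$
\A=\min_{k\ge0}\,(k+1)\frac{M^2a_k^2}{\e^2}\ge1000 .
$$
Let $X$ be the ball of radius $a_0$ in $\R^n$, with $n$ sufficiently large. For every randomized method that makes fewer than $c\A/\ln\A$ oracle calls, there is a problem \eqref{eq:Pr} with $g\equiv0$ and $w_k(S_\e)\le a_k$ for all $k$, on which the output is not an $\e$-solution with probability at least $3/4$.
\end{theorem}
\begin{proof}
\smartqed
By scaling, we may assume that $M=\e=1$ and that $X$ is centered at the origin. Let $T=2^K$ be the largest power of two with $250(K+1)T\le\A$. Then $T\ge2$ and $T\ge c\A/\ln\A$. Put $\eta=1/(10T^2)$.

1. \emph{The function.} Let $v_1,\dots,v_T$ be orthonormal. Put $\alpha_0=0$ and $\alpha_s=\la v_s,x\ra$, and let $x_\perp$ be the component of $x$ orthogonal to all $v_s$. Put $\alpha_s^\pm=\pm\alpha_s-3\eta s$ for $0\le s\le T$.

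Below, $I$ ranges over the dyadic intervals $[j2^l,(j+1)2^l]\subset[0,T]$ of levels $l=0,\dots,K$, regarded as sets of integers. Let
$$
\osc_I(x)=\max_{s\in I}\alpha_s-\min_{s\in I}\alpha_s,\qquad
\omega_I(x)=\Big(\max_{s\in I}\alpha_s^++\max_{s\in I}\alpha_s^-\Big)_+ .
$$
Then $\osc_I-6\eta T\le\omega_I\le\osc_I$. Let also
$$
q(x)=\|x\|^2-\sum_{s=1}^T(|\alpha_s|-\eta)_+^2 .
$$
This function is convex, being the sum of $\|x_\perp\|^2$ and Huber functions of the $\alpha_s$. It satisfies
$$
\|x_\perp\|^2\le q(x)\le\min\Big\{\|x\|^2,\ \|x_\perp\|^2+2\eta\sum_s|\alpha_s|\Big\}.
$$
We take $f=\max\{h_0,h_1,h_2\}$, where
$$
h_0=4+\max_{1\le s\le T}\alpha_s^-,\qquad
h_1=\Big(\frac{\sum_I\omega_I^2}{4(K+1)}\Big)^{1/2},\qquad
h_2(x)=\inf\{\tau>0:q(x/\tau)\le1\}.
$$

All three pieces are convex, and $h_0$ is $1$-Lipschitz. The gauge $h_2$ satisfies $\|x_\perp\|\le h_2(x)\le\|x\|$, so it is $1$-Lipschitz. Next, $|\omega_I(x+u)-\omega_I(x)|\le\osc_I(u)$. Each index lies in at most two intervals of a given level, so the sum of $\osc_I(u)^2$ over one level is at most $4\|u\|^2$. Hence $h_1$ is $1$-Lipschitz as well. The oracle returns the subgradient of least norm of $f$ on $\R^n$.

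The point $z=4\sum_sv_s$ belongs to $X$, since $a_0^2\ge\A\ge16T$. We have $h_0(z)\le0$, and $h_2(z)\le1$ because $q(z)\le8\eta T\le1$. Only the $K+1$ intervals containing $0$ have non-zero oscillation at $z$, so $h_1(z)\le2$. Thus $f_*\le2$.

2. \emph{The widths.} Let $x\in S_1$. Then $f(x)\le3$, so $\|x_\perp\|\le3$ and $\sum_I\omega_I^2\le36(K+1)$. For each level $l$,
$$
\sum_{I\text{ of level }l}\osc_I(x)^2\le72(K+1)+2T(6\eta T)^2\le80(K+1).
$$
Replace $\alpha_s$ by $\alpha_{j2^l}$ for $j2^l<s\le(j+1)2^l$, and drop $x_\perp$. The resulting point lies in a fixed subspace of dimension $T2^{-l}-1$, because $\alpha_0=0$. Its squared distance from $x$ is at most $9+80(K+1)2^l$.

For $k<T$, take the least $l$ with $2^l\ge T/(k+1)$. We obtain
$$
w_k(S_1)^2\le9+\frac{160(K+1)T}{k+1}\le9+\frac{16}{25}\cdot\frac{\A}{k+1}\le a_k^2,
$$
where we used $a_k\ge5$. For $k\ge T$, we have $w_k(S_1)\le3\le a_k$.

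3. \emph{One call reveals one direction.} For $1\le k\le T$, let $U_k$ be the open set on which $|\alpha_s|<\eta$ for all $s\ge k$. Define $f^k$ by the same formulas as $f$, after deleting all indices $s>k$ and all intervals $I\subset[k,T]$. This function depends only on $v_1,\dots,v_k$. We claim that $f=f^k$ on $U_k$.

Indeed, on $U_k$ we have $\alpha_k^\pm>\alpha_s^\pm$ for $s>k$. So indices $s>k$ do not affect $h_0$, nor $\omega_I$ when $I$ contains $k$. If $I\subset[k,T]$, both maxima in $\omega_I$ are negative, and $\omega_I=0$. For $\tau\ge1$, the terms with $s>k$ vanish in $q(x/\tau)$, so they do not affect $\max\{1,h_2\}$. Finally,
\begin{equation}
\label{eq:High}
h_0\ge4-\eta-3\eta T>3\quad\text{on }U_k,
\end{equation}
so values of $h_2$ below $1$ are irrelevant. This proves the claim.

4. \emph{Random directions.} Choose $v_1,\dots,v_T$ uniformly at random. We may assume that the method makes exactly $T-1$ calls. Consider the simulated run in which the $k$-th call is answered by $f^k$. Denote its query points by $x^1,\dots,x^{T-1}$ and its output by $x^T\in X$.

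The point $x^k$ depends only on $v_1,\dots,v_{k-1}$ and the random bits of the method. Given these, each $v_s$ with $s\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. By Chebyshev's inequality and the union bound, the probability that $x^k\notin U_k$ for some $k$ is at most
$$
\frac{T^2a_0^2}{(n-T)\eta^2}.
$$
This is at most $1/4$ for large $n$. Outside this event, the simulated run coincides with the real one by step~3, and $f(x^T)>3\ge f_*+1$ by \eqref{eq:High}. Averaging over the directions, we find a fixed problem on which the method fails with probability at least $3/4$.
\qed
\end{proof}

On the class of problems in Theorem~\ref{Th:Lower}, with arbitrary constraints allowed, we have $\W_\e\le2\A$. So the complexity of this class lies between $c\A/\ln\A$ and $C\A\Lambda^5$. This holds for primal and for primal-dual solutions, and for deterministic and for randomized methods.

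\subsection{Sharp Problems, Deterministic Methods}

Let $X_*$ be the solution set of \eqref{eq:Pr}, and consider problems with $M=\sqrt2$ on a ball of radius $R$ that satisfy
\begin{equation}
\label{eq:Sharp}
\dist(x,X_*)\le5F_{f_*}(x),\qquad x\in X .
\end{equation}
Starting within distance $r$ of $X_*$, the method of \cite[Theorem~1]{BDGST} finds an $(r/10)$-solution in $O(1)$ calls. By \eqref{eq:Sharp}, this halves the bound on the distance. So an $\e$-solution takes $O(\ln(R/\e))$ calls.

By Corollary~\ref{Col:Growth}, multipliers are almost as cheap when $X_*$ has small dimension. The next theorem shows that without such a restriction they are exponentially more expensive.

\begin{theorem}
\label{Th:Sharp}
Let $K\ge4$ be an integer with $K<R^2/(64\e^2)$. For every deterministic method that makes $K$ oracle calls, there is a problem \eqref{eq:Pr} with linear $f$ and $g_i$ on the ball of radius $R$ in $\R^{2K+1}$, satisfying $M=\sqrt2$ and \eqref{eq:Sharp}, on which the output is not a primal-dual $\e$-solution. The number of constraints depends only on $K$.
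\end{theorem}
\begin{proof}
\smartqed
Write $x=(\xi,y)\in\R\times\R^{2K}$, and center the ball at the origin. Let $\alpha_s=\la v_s,y\ra$ for orthonormal $v_1,\dots,v_K$. Let $G\subset\R^K$ consist of $0$ and all vectors $b/\|b\|$ with non-zero $b\in\{0,1,\dots,K\}^K$. We take
$$
f(x)=-\xi,\qquad g_a(x)=\xi+\la a,\alpha\ra,\quad a\in G .
$$
The directions $v_s$ and the numbering of the constraints are chosen below.

Here $f_*=0$ and $X_*=\{x\in X:\xi=0,\ \alpha\le0\}$. If $\alpha_+\ne0$, let $b$ be the entrywise integer part of $K\alpha_+/\|\alpha_+\|$. Then $\|b\|\le K$ and $\la b,\alpha\ra\ge(K-\sqrt K)\|\alpha_+\|$. Therefore $f+g=\max_a\la a,\alpha\ra\ge\|\alpha_+\|/2$. Also $g\ge\xi$. Hence $|\xi|\le F_0(x)$ and $\|\alpha_+\|\le4F_0(x)$. Since $\dist(x,X_*)\le|\xi|+\|\alpha_+\|$, we get \eqref{eq:Sharp}.

The oracle selects an active constraint as follows. If some $\alpha_s$ is positive, there is a maximizing $a$ supported on the positive entries of $\alpha$, and the oracle returns the first such $a$ in a fixed order. If $\alpha\le0$ and some entry vanishes, it returns the coordinate vector of the first vanishing entry. Otherwise it returns $a=0$.

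At the $k$-th call, we choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to the $y$-parts of the first $k$ query points. Later directions are chosen in the same way, so $\alpha_s=0$ for all $s\ge k$ at this point. The answer thus depends only on $v_1,\dots,v_k$, and it is never $a=0$. Each newly returned constraint receives the first unused number.

Let $(\bar x,\lambda)$ be the output, and put $\sigma=\|\lambda\|_1$. At least two numbers are still unused. Give the constraint $a=0$ an unused number with the least multiplier, and number the remaining constraints arbitrarily. Then the constraints with $a\ne0$ have total weight at least $\sigma/2$. Their vectors are non-negative and have $\|a\|_1\ge1$. So $u=\sum_a\lambda_aa$ satisfies $\|u\|\ge\sigma/(2\sqrt K)$. Considering the cases $\sigma\le1/2$ and $\sigma>1/2$, we obtain
$$
\varphi(\lambda)=-R\sqrt{(\sigma-1)^2+\|u\|^2}\le-\frac{R}{4\sqrt K}<-2\e .
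$$
If $g(\bar x)\le\e$, then $f(\bar x)\ge-\e$, and so $f(\bar x)-\varphi(\lambda)>\e$.
\qed
\end{proof}

The bound $O(M^2R^2/\e^2)$ of \cite[Theorem~2]{BDGST}, which uses no growth condition, is therefore optimal among deterministic methods even under \eqref{eq:Sharp}.

\section{Discussion}

We end with the limits of these results and some open questions.

We have counted oracle calls only. The auxiliary problems involve only $X$ and the bundle, but Algorithm~\ref{Alg:Stage} needs the centroid of a projection, which is expensive to compute exactly. The proof uses only that a constant fraction of the volume is removed, so approximate centroids as in \cite{BV} would be enough. It would be useful to have a version with bounded memory and cheap iterations. We have also not tried to minimize the power of the logarithm in Theorem~\ref{Th:Main}.

Theorem~\ref{Th:Lower} proves optimality on classes defined by the widths at the target accuracy. It does not say that each individual problem requires $\W_\e$ calls. A growth condition imposed at all scales, as in Corollary~\ref{Col:Growth} with $\rho>1$, carries more information than these widths. We do not know whether the factor $k+1$ is necessary on that smaller class.

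Theorem~\ref{Th:Main} is Euclidean, while Theorem~\ref{Th:SC} holds in every proximal setup but corresponds only to $k=0$. A common extension would need a substitute for the orthogonal splitting into $V$ and $V^\perp$. Other natural directions are the analogue of \eqref{eq:W} for smooth functions, and the setting of \cite[Section~4]{BDGST} with stochastic subgradients, where the cuts used here are not available.

\end{document}
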